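\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]

\def\R{{\mathbb{R}}}
\def\F{{\mathcal{F}}}
\def\H{{\mathcal{H}}}
\def\Relu{{\hbox{\rm{Relu}}}}

\begin{document}

\title{\bf A Short Proof of the Dihedral Angle Bound for Deep Neural Networks
with $L_{2,\infty}$ Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, a short proof is given for the theorem of Yu and Gao that the
graph of a deep Relu network with $L_{2,\infty}$ normalization has large
dihedral angles. The proof treats all depths at once and has no case analysis.
For depth $L$, width $n$ and row norms below $c$, it gives the lower bound
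$\pi-\arccos\frac{4-M^2}{4+M^2}$, where $M=c^Ln^{(L-2)/2}$.
The original statement has $M$ in place of $M^2$. It follows from our bound when
$M\le1$, and a network with two neurons shows that it is false in general.
Finally, the same argument is used to find the best possible bound for all $L$,
$n$ and $c$, which proves the original statement in every case where it is true.

\vskip 10pt
\noindent
{\bf Keywords}. Relu network, $L_{2,\infty}$ normalization, linear region,
dihedral angle, optimal bound.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) with Relu activation computes a piecewise affine
function. Its graph consists of flat faces, and it looks smooth when adjacent
faces meet at angles close to $\pi$. Yu and Gao~\cite{YG} proposed to enforce
this by bounding the Euclidean norms of the rows of the weight matrices.
Consider a real valued DNN with $L$ layers, hidden width $n$ and row norms less
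than $c$, and put
\begin{equation}\label{eq-M}
M=c^{L}n^{\frac{L-2}{2}}.
\end{equation}
Their main theorem \cite[Theorem 3.1]{YG} states that, with probability one in
the parameters, each dihedral angle of the graph exceeds
\begin{equation}\label{eq-YG}
\pi-\arccos\frac{1}{\sqrt{1+M}}
\qquad\hbox{or}\qquad
\pi-\arccos\frac{4-M}{4+M}.
\end{equation}
Their estimates for robustness and Rademacher complexity are independent of this
theorem and are not considered here.

In this paper, we study the theorem in three aspects.
(1) A one-page proof is given for the single lower bound
\begin{equation}\label{eq-new}
\pi-2\arctan\frac M2=\pi-\arccos\frac{4-M^2}{4+M^2}.
\end{equation}
(2) It is shown that the square is a necessary correction: the statement with
\eqref{eq-YG} holds for $M\le1$, but can fail on an open set of parameters for
$M>1$.
(3) The optimal bound is found for all $L,n,c$. So the original statement is
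proved for every $(L,n,c)$ for which it holds, and disproved for all others.
We now describe the proof and its relation to earlier work.

The only earlier proof that we know is the one in \cite{YG}. There, polynomial
relations among the parameters are derived by elimination, to show that a single
neuron switches between two adjacent faces. For one hidden layer, the cosine of
the angle is then minimized by means of an auxiliary function. This leads to two
cases, one for each expression in \eqref{eq-YG}, and the second case needs a
further inequality in two variables. Deep networks are reduced to one hidden
layer by a lemma on the $L_{2,\infty}$ norm of a product.

We keep the idea from \cite{YG} of isolating one neuron and bounding the jump of
the gradient that it causes. The elimination is replaced by counting zeros on a
line, and the whole minimization is replaced by dropping a perpendicular. The
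jump is bounded directly, at any depth, by the Frobenius norm. No result of
\cite{YG} is used, and only the biases need to be random.

It is known that neurons generically switch one at a time. This was shown by
Hanin and Rolnick~\cite{HR1}, who also restrict a network to a line and view a
bias as a level to be crossed. A theory of transversality for such networks is
developed in \cite{GL} and \cite{Ma}, and the latter allows fixed weights.
In \cite{OH}, the fact is proved for Gaussian networks, first for
one-dimensional input. Our Lemma \ref{l-point} is a weak form of these results,
with a direct proof. The product formula for the gradient is standard.
Lemma \ref{l-angle} is a version of the classical fact that, for a given base
and height, the isosceles triangle has the largest apex angle.

Section \ref{sec-2} fixes the notation. Section \ref{sec-3} contains the entire
proof of the bound \eqref{eq-new}. In Section \ref{sec-4}, the counterexample
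and the optimal bound are given. Section \ref{sec-5} concludes the paper.

\section{DNN with $L_{2,\infty}$ normalization}
\label{sec-2}
In this section, we recall the setting of \cite{YG}.

\subsection{The network}
Let $L\ge2$ and $n_0,n\ge1$. For an input $x_0\in\R^{n_0}$, put
\begin{equation}\label{eq-dnn}
x_l=\Relu(W_lx_{l-1}+b_l)\in\R^n\quad(1\le l\le L-1),\qquad
\F(x_0)=W_Lx_{L-1}+b_L\in\R .
\end{equation}
A {\em neuron} of layer $l\le L-1$ is a coordinate of $W_lx_{l-1}+b_l$, regarded
as a function of $x_0$. It is continuous and has finitely many affine pieces.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix, so that $\|PQ\|\le\|P\|\,\|Q\|$. The largest norm of a row of $W$
is denoted by $\|W\|_{2,\infty}$. The normalization condition is
\begin{equation}\label{eq-norm}
\|W_l\|_{2,\infty}<c,\qquad l=1,\ldots,L.
\end{equation}

\subsection{Faces and dihedral angles}
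The input space may be $[0,1]^{n_0}$ or $\R^{n_0}$. Its maximal connected open
subsets on which $\F$ is affine are the {\em linear regions}, and the parts of
the graph above them are the {\em faces}. Linear regions need not be convex, and
a neuron may change sign inside one~\cite{HR2}. Neither fact affects our proof,
which takes place near a single point.

\begin{define}
Two linear regions, and their faces, are {\em adjacent} if their common boundary
contains an $(n_0-1)$-dimensional polyhedron. If $\F$ has gradients $g$ and $g'$
on them, then their {\em dihedral angle} is $\pi-\theta(g,g')$, where
$\theta(g,g')$ is the angle between the normal vectors $(g,-1)$ and $(g',-1)$.
\end{define}

In \cite[Assumption 3.1]{YG}, all parameters are random and the conclusions hold
with probability one. We prove our bounds for {\em all} weights and Lebesgue
{\em almost all} biases. In particular, they hold with probability one whenever
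the parameters have a density.

\section{A short proof of the dihedral angle bound}
\label{sec-3}
In this section, we prove the bound \eqref{eq-new}. We begin with two lemmas.

\begin{lemma}\label{l-point}
Fix the weights. For almost all biases, the common boundary of any two adjacent
linear regions contains a point at which at most one neuron vanishes.
\end{lemma}
\begin{proof}
Take a line $\ell\subseteq\R^{n_0}$ and two different neurons $u,v$, with $v$ in
the same layer as $u$ or a later one. Let their biases $\beta_u,\beta_v$ vary
and fix the others. The function $u-\beta_u$ depends on neither bias and has
finitely many affine pieces. So $u$ has finitely many zeros on $\ell$, except
for finitely many values of $\beta_u$. These zeros do not depend on $\beta_v$,
and each is a zero of $v$ for just one value of $\beta_v$. By Fubini's theorem,
for almost all biases, $u$ and $v$ have no common zero on $\ell$.

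Apply this to all pairs of neurons and to the countably many lines through two
rational points. Every $(n_0-1)$-dimensional polyhedron meets one of these
lines.
\end{proof}

\begin{lemma}\label{l-angle}
If $\|g'-g\|=t$, then $\theta(g,g')\le2\arctan(t/2)$.
\end{lemma}
\begin{proof}
We may assume $t>0$. On the line through $(g,-1)$ and $(g',-1)$ the last
coordinate is $-1$, so the perpendicular from the origin to this line has length
$h\ge1$. Let $-s$ and $r$ be the signed distances of the two points from its
foot, oriented so that $s+r=t$. Then
\begin{equation}\label{eq-int}
\theta(g,g')=\arctan\frac sh+\arctan\frac rh
=\int_{-s/h}^{r/h}\frac{d\tau}{1+\tau^2}.
\end{equation}
The interval has length at most $t$ and the integrand decreases with $|\tau|$.
So the integral is at most the integral over $[-t/2,t/2]$.
\end{proof}

\begin{theorem}\label{th-main}
Let the weights of $\F$ satisfy \eqref{eq-norm}. For almost all biases, the
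dihedral angle between any two adjacent faces is greater than
$$\pi-2\arctan\frac M2=\pi-\arccos\frac{4-c^{2L}n^{L-2}}{4+c^{2L}n^{L-2}}.$$
\end{theorem}
\begin{proof}
Take the point given by Lemma \ref{l-point}. On a small ball around it, all
neurons have constant sign, except possibly one, say the $j$-th neuron of layer
$k$. On this ball, every other Relu acts as multiplication by a constant $0$ or
$1$. Replacing the remaining Relu by zero or by the identity gives two affine
functions, and $\F$ equals one of them at each point of the ball. Both linear
regions meet the ball in a nonempty open set, so on each region $\F$ is one of
these two functions.

The gradients $g,g'$ of the two functions satisfy
\begin{equation}\label{eq-grad}
\begin{aligned}
g&=W_L\,(D_{L-1}W_{L-1})\cdots(D_kW_k)\cdots(D_1W_1),\\
g'-g&=W_L\,(D_{L-1}W_{L-1})\cdots(E\,W_k)\cdots(D_1W_1).
\end{aligned}
\end{equation}
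Here the $D_l$ are diagonal with entries $0$ or $1$, $(D_k)_{jj}=0$, and the
only nonzero entry of $E$ is $E_{jj}=1$. The factors $W_L$ and $EW_k$ have at
most one nonzero row, so their norms are less than $c$. The other $L-2$ factors
of $g'-g$ have $n$ rows, so their norms are less than $c\sqrt n$. Hence
$\|g'-g\|<c^2(c\sqrt n)^{L-2}=M$, and Lemma \ref{l-angle} gives the result.
\end{proof}

\begin{remark}
Some biases must be excluded. Take $L=2$, $n_0=1$ and $c=1$, so that $M=1$.
Let all $n$ neurons be $\frac12(x-\frac12)$, with output weights
$\frac1{2\sqrt n}$. The two slopes are $0$ and $\sqrt n/4$. As $n$ grows, the
dihedral angle tends to $\pi/2<\pi-2\arctan\frac12$.
\end{remark}

\section{The optimal bound and the original statement}
\label{sec-4}
In this section, we decide exactly when the bound \eqref{eq-YG} is valid. Its
two expressions are $\pi-\arctan\sqrt M$ and $\pi-2\arctan(\sqrt M/2)$, and the
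second is the smaller one by concavity of $\arctan$ on $[0,\infty)$. So the
conclusion of \cite[Theorem 3.1]{YG} is equivalent to
\begin{equation}\label{eq-YG2}
\hbox{every dihedral angle is greater than }\ \pi-2\arctan(\sqrt M/2).
\end{equation}
For $M\le1$ we have $M\le\sqrt M$, and \eqref{eq-YG2} follows from Theorem
\ref{th-main}. For larger $M$, it can already fail with one hidden layer.

\begin{exam}\label{ex}
Let $\H(x)=2\,\Relu(2x-1)-\Relu(2x+1)$ on $[0,1]$. The weight matrices have
$L_{2,\infty}$ norms $2$ and $\sqrt5$, so we may take $c=3$ and $M=9$. The
slopes on the two sides of $x=\frac12$ are $-2$ and $2$. The dihedral angle is
$$\pi-2\arctan2<\pi-2\arctan\tfrac32 ,$$
contrary to \eqref{eq-YG2}. The inequality persists under small changes of the
parameters, so it is not removed by excluding a null set.
\end{exam}

The reason is that $M$ bounds the length of the jump $g'-g$, while in \cite{YG}
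it takes the place of the squared length.

To obtain the optimal bound for a general DNN, we only have to keep track of
$\|g\|$ as well as $\|g'-g\|$. Put
\begin{align*}
K_n(M)&=\{(s,r)\,:\,s,r\ge0,\ \ s+r\le M,\ \ s^2\le(n-1)(M^2-(s+r)^2)\},\\
\Phi_n(M)&=\max_{(s,r)\in K_n(M)}(\arctan s+\arctan r).
\end{align*}
Since $K_n(M)=M\cdot K_n(1)$ and $(0,1)\in K_n(1)$, the function $\Phi_n$ is
positive and strictly increasing for $M>0$.

\begin{theorem}\label{th-opt}
Let $L\ge2$, $n_0,n\ge1$ and $c>0$, and let $M$ be given by \eqref{eq-M}.

(1) For all weights satisfying \eqref{eq-norm} and almost all biases, every
dihedral angle is greater than $\pi-\Phi_n(M)$.

(2) For every $\epsilon>0$, there is a nonempty open set of parameters
satisfying \eqref{eq-norm} for which some dihedral angle is less than
$\pi-\Phi_n(M)+\epsilon$.
\end{theorem}
\begin{proof}
(1) Write \eqref{eq-grad} as $g=PD_kQ$ and $g'-g=PEQ$, where
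$$P=W_L(D_{L-1}W_{L-1})\cdots(D_{k+1}W_{k+1}),\qquad
Q=W_k(D_{k-1}W_{k-1})\cdots(D_1W_1).$$
As before, the row vector $P$ has norm less than $c(c\sqrt n)^{L-k-1}$, and each
row $Q_i$ of $Q$ has norm less than $c(c\sqrt n)^{k-1}$. So the vectors
$v_i=P_iQ_i$ satisfy $\sum_{i=1}^n\|v_i\|^2\le M_0^2$ for some $0<M_0<M$.
Now $g'-g=v_j$, and $g$ is a sum of some of the other $n-1$ vectors. With
$t=\|g'-g\|$, the Cauchy--Schwarz inequality gives
$$t\le M_0,\qquad \|g\|^2\le(n-1)(M_0^2-t^2).$$
We may assume $t>0$. Let $s,r$ be as in \eqref{eq-int}. Then
$s=-\langle g,g'-g\rangle/t\le\|g\|$. If $s,r\ge0$, then $(s,r)\in K_n(M_0)$ and
$\theta(g,g')\le\arctan s+\arctan r$. Otherwise the interval in \eqref{eq-int}
lies on one side of $0$, so $\theta(g,g')\le\arctan t$, and $(0,t)\in K_n(M_0)$.
In both cases, $\theta(g,g')\le\Phi_n(M_0)<\Phi_n(M)$.

(2) Let $(s,r)\in K_n(M)$ attain the maximum, and put $t=s+r>0$. Take all rows
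of $W_1$ to be $(c,0,\ldots,0)$, all rows of $W_2$ to be
$$\frac cM\Big(t,-\frac{s}{n-1},\ldots,-\frac{s}{n-1}\Big),$$
and all entries of $W_3,\ldots,W_L$ to be $c/\sqrt n$. (If $n=1$, then $s=0$ and
the row of $W_2$ has only its first entry.) By the definition of $K_n(M)$, all
rows have norm at most $c$. Choose the biases layer by layer so that, at the
center $p$ of $[0,1]^{n_0}$, the first neuron of layer $1$ is $0$ and all other
neurons are $1$. Let $\xi$ be the first coordinate of $x-p$. Each layer after
the second multiplies slopes by $c\sqrt n$, so near $p$
$$\F(x)-\F(p)=\frac{c^2(c\sqrt n)^{L-2}}{M}\big(t\,\Relu(\xi)-s\xi\big)
=t\,\Relu(\xi)-s\xi .$$
The two slopes are $-s$ and $r$, and the dihedral angle is $\pi-\Phi_n(M)$.

Fix a small ball around $p$. Under small changes of the parameters, the zero
hyperplane of the first neuron still cuts the ball, and the other neurons stay
positive on it. So the two faces persist, and their angle varies continuously.
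Shrink the weights slightly to obtain \eqref{eq-norm}, and take a small
neighborhood of the resulting parameters.
\end{proof}

\begin{cor}\label{cor}
For given $L,n,c$, the statement \eqref{eq-YG2} holds for almost all parameters
satisfying \eqref{eq-norm} if and only if $\Phi_n(M)\le2\arctan(\sqrt M/2)$.
\end{cor}
\begin{proof}
The condition is sufficient by part (1) of Theorem \ref{th-opt} and necessary by
part (2).
\end{proof}

\begin{remark}
By concavity, $\Phi_n(M)\le2\arctan(M/2)$. If $0\le s<M/2$, then
$(s,s)\in K_n(M)$ for all large $n$. So $\Phi_n(M)\to2\arctan(M/2)$ as
$n\to\infty$ with $M$ fixed. Thus Theorem \ref{th-main} gives the best bound
that depends only on $M$, and for each $M>1$ the statement \eqref{eq-YG2} fails
at all sufficiently large widths.
\end{remark}

\section{Conclusion}
\label{sec-5}
The dihedral angle bound for DNNs with $L_{2,\infty}$ normalization rests on
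three facts.
(1) For almost all biases, adjacent regions share a boundary point where at most
one neuron vanishes.
(2) At this point, the gradient jumps by less than $M$.
(3) A segment shorter than $M$, on a line at distance at least $1$, is seen
under an angle less than $2\arctan(M/2)$.
The same argument gives the optimal bound $\pi-\Phi_n(M)$ and the exact range of
validity of the statement in \cite{YG}.

Two questions are left for further study. What is the optimal bound for
convolutional networks, where neurons share their biases and the proof of Lemma
\ref{l-point} does not apply? Since many small bends close together can add up
to a large one, which conditions on the biases control the total bending over a
ball of given radius?

\end{document}
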